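# WORST-CASE LIMITS OF FINE-GRAINED PARALLEL INCOMPLETE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well conditioned a band matrix must be to guarantee that the symmetric fixed-point factorization of Chow and Patel converges in few sweeps. Let $A$ be symmetric with unit diagonal, bandwidth $b$, and $\|A-I\|_2\le\varepsilon<1$, and let the sparsity pattern be the whole band. From the standard initial guess, synchronous sweeps are guaranteed to converge at a rate independent of the matrix size up to a threshold $\varepsilon=\Theta(1/\log b)$. With $P\ge2$ asynchronous threads and worst-case scheduling, the threshold is $\Theta((\sqrt b+\min\{P,b\})^{-1/2})$. Above these thresholds, some executions break down or have exponentially growing errors. Thus an asynchronous execution can fail when its Jacobi and Gauss–Seidel extremes both succeed. As $b\to\infty$, we also find the exact constants in three related thresholds: $\pi^2/(3\ln b)$ for synchronous sweeps started near the solution, the same value for Jacobi triangular solves, and $\pi^2/\ln b$ for triangular solves by any fixed polynomial.

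**Key words.** incomplete factorization, asynchronous iteration, lower bounds, triangular truncation

**AMS subject classifications.** 65F08, 65Y05, 65F50, 15A60

## 1. Introduction.

Chow and Patel [7] compute an incomplete factorization by sweeping over the equations that define its entries, with many threads updating the entries in place. In their experiments a few sweeps suffice, even without diagonal dominance, and the loss of quality caused by adding threads soon levels off. They describe an asynchronous execution as lying between a Jacobi method and a Gauss–Seidel method.

Their theory establishes local convergence and finite termination, for synchronous and asynchronous sweeps alike. It does not bound the size of the region of attraction, and the termination bound grows with the matrix. In this paper we ask how far such guarantees can be strengthened if diagonal dominance is replaced by an assumption on the eigenvalues.

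We choose a setting favorable to the algorithm. The matrix is symmetric positive definite (SPD), banded, and close to the identity, and the pattern is the whole band. No fill is dropped, so the target is a well-conditioned Cholesky factor. Any failure is then due to the iteration.

Table 1 summarizes the answer. The main result is its third line, which gives the dependence on both the bandwidth and the number of threads up to absolute constants. For a given small $\varepsilon$, synchronous sweeps are safe for bandwidths up to $\exp(\Theta(1/\varepsilon))$. Two asynchronous threads are safe only up to $\Theta(\varepsilon^{-4})$, and an unlimited number only up to $\Theta(\varepsilon^{-2})$.

TABLE 1. *Largest $\|A-I\|_2$ that guarantees size-independent convergence for all SPD matrices with unit diagonal and bandwidth $b$, using the full band pattern. The last three lines hold as $b\to\infty$.*

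| Method | Threshold | Theorem |
|---|---|---|
| One sweep in elimination order | no restriction | classical |
| Synchronous sweeps, standard guess | $\Theta(1/\log b)$ | 2.2 |
| $P\ge2$ threads, any schedule, standard guess | $\Theta\big((\sqrt b+\min\{P,b\})^{-1/2}\big)$ | 2.2 |
| Synchronous sweeps, guess near the solution | $(\pi^2/3+o(1))/\ln b$ | 3.5 |
| Jacobi triangular solve | $(\pi^2/3+o(1))/\ln b$ | 5.1 |
| Best fixed polynomial triangular solve | $(\pi^2+o(1))/\ln b$ | 5.1 |

These are worst-case results in exact arithmetic for the symmetric algorithm. They do not contradict the experiments in [7]. They show that an explanation of those experiments must use more about the matrices or the schedules.

**Background and related work.** The algorithm of [7] has been extended to sequences of matrices [2] and dynamic patterns [1], studied under hardware faults [8], and implemented in solver libraries [18]. Iterative triangular solves are studied in [6, 9], where nonnormality is recognized as the main difficulty. We know of no earlier matching upper and lower bounds of the kind in Table 1. Trifonov, Muravleva, and Oseledets [17] show that a Cholesky factor can depend nonlocally on the matrix, which obstructs local methods. Our asynchronous example in section 4.3 has a different cause, since synchronous sweeps converge rapidly on it.

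For linear iterations, Chazan and Miranker [4] showed that delays can destroy cancellation, so that the entrywise absolute value of the iteration matrix governs asynchronous convergence. We borrow this idea. Their spectral radius criterion is always satisfied by the Jacobian here, because that matrix is strictly triangular. Matching bounds on the number of threads are known for a different method, stochastic coordinate descent [5].

The logarithm in our results comes from triangular truncation [13]. Its effect on perturbations of the Cholesky factor is known [10, 11], as is its effect on Gauss–Seidel iterations [14]. We also use the norm in Arveson's distance formula [3], Szegő's inequality for conjugate polynomials [16], and the usual approximate eigenvectors of Toeplitz matrices [15]. The versions of these tools that we need are proved below.

## 2. Parallel sweeps and their thresholds.

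**2.1. The iteration.** Let $A$ be SPD of order $n$ with unit diagonal. Let $S$ be an upper triangular pattern containing the diagonal and the nonzeros of the upper triangle of $A$. The unknown matrix $U$ is zero outside $S$. The symmetric algorithm [7, Algorithm 3] uses the updates

$$
u_{ij}\leftarrow\frac1{u_{ii}}\Big(a_{ij}-\sum_{k<i}u_{ki}u_{kj}\Big)\quad(i<j),\qquad
u_{jj}\leftarrow\Big(1-\sum_{k<j}u_{kj}^2\Big)^{1/2}. \tag{2.1}
$$

A *sweep* updates each position of $S$ once, and $U^{(p)}$ is the result of $p$ sweeps. *Breakdown* means that the argument of a square root is nonpositive. The *standard initial guess* is the upper triangle of $A$. We write $U^*$ for the fixed point with positive diagonal.

Let $\mathcal A(b,\varepsilon)$, $0<\varepsilon<1$, be the set of real symmetric matrices of all orders with unit diagonal such that

$$
a_{ij}=0\ \text{ for } |i-j|>b,\qquad \|A-I\|_2\le\varepsilon .
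$$

Their condition numbers are at most $(1+\varepsilon)/(1-\varepsilon)$. Unless stated otherwise, we use the standard initial guess and the pattern $S=\{(i,j):0\le j-i\le b\}$, so that $U^*$ is the Cholesky factor.

We denote by $T(M)$ the strictly upper triangular part of $M$, and by $M_S$ the part of $M$ in $S$. Unmarked norms are 2-norms. Throughout,

$$
E=A-I,\qquad Y=T(E),\qquad \tau=\lceil\log_2b\rceil+1 .
$$

**2.2. Executions.** In a *$P$-thread execution*, at most $P$ threads share one copy of $U$. Each thread performs one update at a time. It reads each operand once and then writes the result. The reads and writes of different threads may be interleaved arbitrarily, and a read returns the value most recently written. Sweeps are separated by barriers. The assignment of positions to threads, and their order, may change from sweep to sweep.

Every read therefore returns either the *old* value, from the previous sweep, or the *new* value, from the current one. If all reads are old, we have the *synchronous* or Jacobi iteration. If all reads are new, we have the conventional factorization, which takes one sweep.

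**2.3. Main result.**

DEFINITION 2.1. *Let $\varepsilon_P(b)$ be the supremum of those $\varepsilon<1$ for which every $P$-thread execution on every $A\in\mathcal A(b,\varepsilon)$ avoids breakdown and satisfies $\|U^{(p)}-U^*\|\le2^{-p}$ for all $p\ge1$. Define $\varepsilon_{\rm syn}(b)$ in the same way for the synchronous iteration.*

THEOREM 2.2. *For the full band pattern and the standard initial guess, there are absolute constants $c,C>0$ such that, for all $b\ge2$ and $P\ge2$,*

$$
\frac c{\ln b}\le\varepsilon_{\rm syn}(b)\le\frac C{\ln b},\qquad
\frac{c}{\sqrt{\sqrt b+\min\{P,b\}}}\le\varepsilon_P(b)\le\frac{C}{\sqrt{\sqrt b+\min\{P,b\}}}.
$$

Section 3 proves the convergence half of this theorem, and section 4 constructs the examples. The particular rate $2^{-p}$ is unimportant, since the examples either break down or have errors that grow exponentially for arbitrarily many sweeps.

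The absolute row sums of $E$ are at most $\sqrt{2b}\,\varepsilon$. Hence for $P\ge b$ the threshold is, up to a constant, the value of $\varepsilon$ that already forces diagonal dominance.

## 3. Convergence theory.

For a square matrix $M$ of order $n$, define

$$
\|M\|_c=\max_{1\le k<n}\|M(1:k,\,k+1:n)\|\le\|M\|.
$$

On strictly upper triangular matrices this is a norm, and it bounds the length of every column. In particular, $\|Y\|_c\le\varepsilon$.

LEMMA 3.1. *If $M$ has order $n$, then $\|T(M)\|\le\lceil\log_2n\rceil\,\|M\|_c$. If $X$ and $X'$ are strictly upper triangular with bandwidth at most $b$, then*

$$
\|X\|\le\tau\|X\|_c,\qquad \|T(X^TX')\|_c\le\tau\|X\|_c\|X'\|_c .
$$

*Proof.* Split the indices into two halves. The off-diagonal block of $T(M)$ has norm at most $\|M\|_c$. Induction on the two diagonal blocks gives the first claim.

Now partition $X$ into blocks of order at most $b$, using consecutive groups of $b$ indices. The block diagonal has norm at most $(\tau-1)\|X\|_c$. The remainder is one block superdiagonal, of norm at most $\|X\|_c$. Finally, triangularity gives

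$$
(X^TX')(1:k,\,k+1:n)=X(1:k,\,1:k)^T\,X'(1:k,\,k+1:n),
$$

which has norm at most $\|X\|\,\|X'\|_c$. ∎

**3.1. Synchronous sweeps.** Write $U=D+X$, with $D=\operatorname{diag}(d_j)$ and $X$ strictly upper triangular with columns $x_j$. On the full band, a synchronous sweep is the map

$$
X^+=D^{-1}\big(Y-T(X^TX)\big),\qquad d_j^+=(1-\|x_j\|^2)^{1/2}. \tag{3.1}
$$

An argument in the 2-norm would pay for two truncations and require $\varepsilon=O(\tau^{-2})$. The norm $\|\cdot\|_c$ pays for only one.

THEOREM 3.2. *If $A\in\mathcal A(b,\varepsilon)$ and $\varepsilon\tau\le1/20$, then the synchronous iteration does not break down, and $\|U^{(p)}-U^*\|\le3^{-p}$.*

*Proof.* Consider the closed set of band matrices $D+X$ with $\|X\|_c\le2\varepsilon$ and $0.9\le d_j\le1$. It contains $U^{(0)}$. On this set, Lemma 3.1 gives

$$
\|Y-T(X^TX)\|_c\le\varepsilon+4\tau\varepsilon^2\le1.2\,\varepsilon,\qquad 1\ge (d_j^+)^2\ge1-4\varepsilon^2\ge0.99 .
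$$

Thus (3.1) is defined and maps the set into itself.

For two members, let $\rho=\max\{\|X-X'\|_c,\|D-D'\|\}$. Then

$$
\|X^+-X'^+\|_c\le\Big(\frac{4\tau\varepsilon}{0.9}+\frac{1.2\,\varepsilon}{0.81}\Big)\rho\le\frac\rho3,\qquad
|d_j^+-d_j'^+|\le\frac{4\varepsilon\rho}{1.8}\le\frac\rho3 .
$$

The map is therefore a contraction, and its fixed point is the Cholesky factor. The initial distance to that factor is at most $3\varepsilon$. Hence $\|U^{(p)}-U^*\|\le3\varepsilon(\tau+1)3^{-p}\le3^{-p}$. ∎

**3.2. Asynchronous sweeps.** Here $S$ may be any pattern as in section 2.1 that lies within the band, so $U^*$ may be an incomplete factor. Put $q=\min\{P,b\}$.

THEOREM 3.3. *Let $A\in\mathcal A(b,\varepsilon)$, and suppose that*

$$
\varepsilon(\tau^2+\sqrt q)\le\frac1{200},\qquad \sqrt{2b}\,\varepsilon^2\le\frac1{400}. \tag{3.2}
$$

*Then $U^*$ exists, no $P$-thread execution breaks down, and $\|U^{(p)}-U^*\|\le3^{-p}$.*

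The proof separates two effects of a schedule. The order of the writes acts on the Jacobian as a triangular truncation, which costs a logarithm. The remaining effect comes from updates that are in progress when an operand is written. There are fewer than $P$ of these for each operand, which costs a factor $\sqrt q$.

To obtain bounds independent of $n$, split the indices into consecutive groups $\mathcal I_1,\mathcal I_2,\ldots$ of size $b$, the last possibly smaller, and put $\mathcal I_0=\emptyset$. For $Z$ supported on $S$, define

$$
N(Z)=\max_t\|Z(:,\mathcal I_t)\|_F .
$$

If $(i,j)\in S$ and $j\in\mathcal I_t$, then $i\in\mathcal I_{t-1}\cup\mathcal I_t$. Consequently, for $Z,Z'$ supported on $S$,

$$
\|Z\|\le2N(Z),\qquad N\big((Z^TZ')_S\big)\le\sqrt2\,N(Z)N(Z'). \tag{3.3}
$$

LEMMA 3.4. *Assume the first inequality in (3.2), and let $r=1/100$. Let $V=I+Y+W$ be supported on $S$, and put $R=(A-V^TV)_S$. Suppose that $N(W)\le r$, $N(R)\le r/4$, and $N(U-V)\le r$. Then a $P$-thread sweep started at $U$ does not break down, and its result satisfies*

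$$
N(U^+-V)\le B:=\tfrac13\big(8N(R)+N(U-V)\big).
$$

*Proof.* Fix the interleaving of the reads and writes. We first bound the linear part of the sweep.

Let $K$, with rows and columns indexed by $S$, be the matrix of the map

$$
Z\mapsto\big(Y^TT(Z)+T(Z)^TY\big)_S,\qquad\text{that is,}\qquad (KZ)_{ij}=\sum_{k<i}(y_{ki}z_{kj}+z_{ki}y_{kj}).
$$

We have $\|K\|\le2\|Y\|\le2\tau\varepsilon$. Each row of $K$ has length at most $2\varepsilon$. Column $(k,l)$ has at most $b$ nonzeros, since each comes from a different entry in row $k$ of $Y$.

For $e,f\in S$ with $K_{ef}\ne0$, let $M_{ef}=1$ if update $e$ reads the new value of $f$, and let $M_{ef}=0$ otherwise. On these pairs $M=M'-M''$, where the zero-one matrices $M'$ and $M''$ are defined by

- $M'_{ef}=1$ if $f$ is written before $e$ is written;
- $M''_{ef}=1$ if $f$ is written after update $e$ reads it but before $e$ is written.

Let $K_t$ consist of the rows $(i,j)$ of $K$ with $j\in\mathcal I_t$. These involve only positions in the columns $\mathcal I_{t-1}\cup\mathcal I_t$ of $U$, of which there are at most $4b^2$. Pad $K_t$ with zero rows to a square matrix on those positions, and sort them by the time of writing. The entrywise product $M'\circ K_t$ is then the strictly lower triangular part of $K_t$. By Lemma 3.1, its norm is at most $2\tau\|K_t\|\le4\tau^2\varepsilon$.

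If $M''_{ef}=1$, then update $e$ is in progress when $f$ is written. Thus $M''\circ K$ has at most $q$ nonzeros in each column. The Cauchy–Schwarz inequality in each row gives $\|(M''\circ K)z\|^2\le4\varepsilon^2q\|z\|^2$. Therefore

$$
\|M\circ K_t\|\le4\tau^2\varepsilon+2\varepsilon\sqrt q. \tag{3.4}
$$

We now treat the full updates by induction on the number of writes. Let $\delta=U-V$. Let $\delta^m$ agree with $U^+-V$ on the first $m$ positions written and be zero elsewhere. Suppose that these updates succeed and that $N(\delta^m)\le B$, as is true for $m=0$. Note that $B\le r$. Put

$$
\Delta=|\delta|+|\delta^m|,\qquad \sigma=N(\delta)+N(\delta^m)\le2r .
$$

Consider any of the first $m+1$ updates, $e=(i,j)$. Write the values it reads as $v_f+\hat\delta_f$, where $\hat\delta_f$ is either $\delta_f$ or $\delta^m_f$. For a diagonal update, the argument of the square root is at least $1-(\varepsilon+3r)^2>0$. For an off-diagonal update, the divisor is at least $1-2r$. Thus the update succeeds.

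Subtracting the equation $(V^TV)_{ij}=a_{ij}-R_{ij}$ from the equation solved by the update gives

$$
\theta_e\,\delta^{m+1}_{ij}=R_{ij}-\mathbf 1_{i<j}\,\hat\delta_{ii}v_{ij}-\sum_{k<i}\big(v_{ki}\hat\delta_{kj}+\hat\delta_{ki}v_{kj}+\hat\delta_{ki}\hat\delta_{kj}\big). \tag{3.5}
$$

Here $\theta_e=v_{ii}+\hat\delta_{ii}$ if $i<j$, and $\theta_e=u_{jj}^++v_{jj}$ if $i=j$. In both cases $\theta_e\ge1/2$. We bound the terms after $R_{ij}$ in the norm $N$, over the first $m+1$ positions.

The terms $\hat\delta_{ii}v_{ij}$ contribute at most $\sqrt2(\varepsilon+r)\sigma$, because each row of $(Y+W)(:,\mathcal I_t)$ has length at most $\varepsilon+r$.

In the sum, substitute $v=y+w$. The terms containing $y$ are entries of

$$
K\delta+(M\circ K)(\delta^m-\delta).
$$

By (3.4), they contribute at most $\sqrt2\,\varepsilon(2\tau+4\tau^2+2\sqrt q)\sigma$. The other terms are bounded entrywise by $|W|^T\Delta+\Delta^T|W|+\Delta^T\Delta$. By (3.3), they contribute at most $4\sqrt2\,r\sigma$.

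Adding these bounds, we obtain

$$
N(\delta^{m+1})\le2N(R)+2\sqrt2\,\big[5r+7\varepsilon(\tau^2+\sqrt q)\big]\sigma
\le2N(R)+\tfrac14\big(N(\delta)+B\big)=B .
$$

This completes the induction. ∎

*Proof of Theorem 3.3.* First take $V=U=I+Y$, so that $R=-(Y^TY)_S$. For $i\le j$, we have $(Y^TY)_{ij}=(Y^TE)_{ij}$. Hence

$$
N(R)\le\max_t\|Y(:,\mathcal I_{t-1}\cup\mathcal I_t)\|_F\,\|E\|\le\sqrt{2b}\,\varepsilon^2\le r/4 .
$$

Apply Lemma 3.4 to a sequential sweep in elimination order. It shows that $U^*$ exists and that $N(U^*-U^{(0)})\le r$.

We may now apply the lemma with $V=U^*$ and $R=0$. Every sweep reduces $N(U-U^*)$ by a factor of at least three, and (3.3) gives the result. ∎

**3.3. Accurate initial guesses.** For a sequence of related matrices, it is natural to start from the previous factor [2, 7]. For synchronous sweeps, we can locate exactly where the region of attraction ceases to have a uniform size.

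THEOREM 3.5. *Fix $\gamma>0$, let $b$ be sufficiently large in terms of $\gamma$, and use the full band pattern.*

(a) *If $\gamma<\pi^2/3$, there are $r>0$ and $\chi<1$, depending only on $\gamma$, with the following property. For every $A\in\mathcal A(b,\gamma/\ln b)$ and every initial guess on $S$ with $\|U^{(0)}-U^*\|_F\le r$, the synchronous iteration avoids breakdown and satisfies $\|U^{(p)}-U^*\|_F\le\chi^p\|U^{(0)}-U^*\|_F$.*

(b) *If $\gamma>\pi^2/3$, there is $\nu>0$, depending only on $\gamma$, such that the synchronous iteration breaks down for some $A\in\mathcal A(b,\gamma/\ln b)$ and some initial guess on $S$ with $\|U^{(0)}-U^*\|_F\le\exp(-b^\nu)$.*

The proof is given in Appendix B.

## 4. Examples of failure.

**4.1. Synchronous sweeps.** We begin with a sufficient condition for breakdown. It applies to any pattern and any ordering, and it does not require a band matrix.

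THEOREM 4.1. *Let $A$ be SPD with unit diagonal. Suppose that $S$ contains every pair $(i,j)$, $i\le j$, from an index set $\mathcal K$. Let $v$ be a unit vector supported on $\mathcal K$, and suppose that*

$$
z:=\|Yv\|-1-\sqrt{1+v^TAv}>0 .
$$

*Then the synchronous iteration from the standard initial guess breaks down by sweep $p+1$ whenever $(1+z/2)^{2^p}>|\mathcal K|^{1/2}$. In particular, it breaks down if $A(\mathcal K,\mathcal K)$ has an eigenvalue greater than $5+2\sqrt5\approx9.47$.*

*Proof.* Write $U^{(p)}=D_p+X_p$, $y_p=\|X_pv\|$, and $\lambda=v^TAv$. If sweep $p+1$ is completed, then (2.1) shows that

$$
D_{p+1}^2+D_pX_{p+1}+X_{p+1}^TD_p+X_p^TX_p
$$

agrees with $A$ on $\mathcal K\times\mathcal K$. Since $\|D_p\|\le1$, it follows that $2y_{p+1}\ge y_p^2-\lambda$.

The number $y_*=1+\sqrt{1+\lambda}\ge2$ satisfies $2y_*=y_*^2-\lambda$. Put $z_p=y_p-y_*$, so that $z_0=z$. As long as $z_p>0$, we have $2z_{p+1}\ge z_p^2+4z_p$, or

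$$
1+z_{p+1}/2\ge(1+z_p/2)^2 .
$$

Thus $y_p\ge(1+z/2)^{2^p}$. On the other hand, completion of sweep $p+1$ requires every column of $X_p$ to have length less than one. This gives $y_p\le\|v\|_1\le|\mathcal K|^{1/2}$ and proves the first claim.

For the second, take $v$ to be the eigenvector, extended by zero. Then $\|Yv\|\ge v^TYv=(\lambda-1)/2$, which exceeds $y_*$ when $\lambda>5+2\sqrt5$. ∎

To apply the theorem near the identity, let $\mu=\lfloor(b+1)/2\rfloor$. Let $\Gamma$ be the skew-symmetric matrix of order $\mu$ with off-diagonal entries $1/(j-i)$. Hilbert's inequality states that $\|\Gamma\|\le\pi$. Hence

$$
A=I+\frac\varepsilon\pi\,\Gamma\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\in\mathcal A(b,\varepsilon).
$$

Testing $T(\Gamma)$ on the constant vector gives

$$
\|Y\|\ge\frac\varepsilon\pi\sum_{k=1}^{\mu-1}\Big(\frac1k-\frac1\mu\Big)\ge\frac\varepsilon\pi(\ln\mu-1).
$$

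The pattern is the whole upper triangle, and $1+\sqrt{1+v^TAv}\le1+\sqrt3<3$ for every unit vector $v$. Breakdown therefore occurs within $O(\log\log b)$ sweeps if

$$
\varepsilon(\ln\mu-1)\ge3\pi. \tag{4.1}
$$

**4.2. Two threads.** In the rest of this section, $w$ is a power of two and $H$ is the normalized Sylvester–Hadamard matrix of order $w$. It is symmetric and orthogonal, its entries are $\pm w^{-1/2}$, and at least half of them are positive.

Dropping fill can destroy positive definiteness [12]. A thread that has not yet written its entries has the same effect.

THEOREM 4.2. *Let $3w\le b+1$ and $2w^{-1/4}\le\varepsilon<1$. For some $A\in\mathcal A(b,\varepsilon)$, a two-thread execution breaks down in its first sweep, although each thread visits its own positions in elimination order.*

*Proof.* With $\alpha=\varepsilon/\sqrt2$, take

$$
A=\begin{pmatrix}I&\alpha I&\alpha H\\ \alpha I&I&0\\ \alpha H&0&I\end{pmatrix},\qquad\|A-I\|=\varepsilon .
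$$

Give the second thread the positions of block $(2,3)$ at which $H$ is negative. Let the first thread visit all other positions, row by row, before the second starts.

The first block row is unchanged. Block $(2,2)$ becomes $dI$, where $d=\sqrt{1-\alpha^2}$. Block $(2,3)$ becomes $-\alpha^2H_+/d$, where $H_+$ is the entrywise positive part of $H$. The first thread then attempts the Cholesky factorization of

$$
(1-\alpha^2)I-\alpha^4d^{-2}H_+^TH_+ .
$$

The constant vector shows that $\|H_+\|\ge\sqrt w/2$. Since $\alpha^2\ge2/\sqrt w$, the displayed matrix is not positive definite. ∎

**4.3. Many threads.** The next example uses an ordinary form of dynamic scheduling. Columns are handed to threads in increasing order, each column is updated from top to bottom, and each inner product is accumulated in increasing order of $k$. Only the relative speeds of the threads are adversarial. The example also survives a *pivot repair*, by which we mean storing an arbitrary positive number whenever a square root breaks down.

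THEOREM 4.3. *Let $2w\le P$, $3w\le b+1$, $0<\varepsilon<1$, and $m\ge4$. There is a matrix $A\in\mathcal A(b,\varepsilon)$ of order $n=mw$ with the following properties.*

(a) *For any pivot repair, some $P$-thread execution with the scheduling just described satisfies*

$$
\|U^{(p)}-U^*\|\ge\frac{\varepsilon^2}{16}\Big(\frac{\varepsilon\sqrt w}8\Big)^p,\qquad0\le p\le n/w-3 .
$$

*Without repair, the same bound holds until breakdown.*

(b) *If $\varepsilon\le1/40$, the synchronous iteration avoids breakdown and satisfies $\|U^{(p)}-U^*\|\le3^{-p}$.*

*Proof.* Put $\alpha=\varepsilon/4$. Let $A_0\in\mathcal A(2,\varepsilon)$ be the pentadiagonal matrix of order $m$ with unit diagonal and all other band entries equal to $-\alpha$. Let $Q$ be block diagonal with $m$ blocks $I,I,H,H,I,I,H,H,\ldots$, and set

$$
A=Q(A_0\otimes I_w)Q .
$$

This matrix has unit diagonal, bandwidth at most $3w-1$, and the eigenvalues of $A_0$.

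If $U_0$ is the Cholesky factor of $A_0$, then $U^*=Q(U_0\otimes I_w)Q$. The same relation holds between the synchronous iterates for the two matrices. This follows by induction from (3.1), because the diagonal blocks of $X^TX$ are multiples of $I$. Part (b) is now Theorem 3.2 with $b=2$.

For (a), we use the following blocks of $U^*$. Block $(t,t)$ is $d_tI$ with $0<d_t\le1$. Block $(t,t+2)$ is $-(\alpha/d_t)H$, and all blocks to its right vanish. We prove by induction that

$$
\text{every entry in block }(p+2,p+3)\text{ of }U^{(p)}-U^*\text{ has magnitude at least }\ \eta_p:=\frac{\alpha^2}{\sqrt w}\Big(\frac{\alpha\sqrt w}2\Big)^p. \tag{4.2}
$$

One column of this block then gives the stated bound. For $p=0$, block $(2,3)$ of $U^{(0)}$ is $-\alpha H$, while that of $U^*$ is $-(\alpha+\alpha^2)H/d_2$. So (4.2) holds.

Sweep $p\ge1$ is scheduled as follows, with $t=p+1$.

1. Process the columns of blocks $1,\ldots,t$ one at a time. They become exact.
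2. Hand the columns of blocks $t+1$ and $t+2$ to $2w$ threads, each named by its column. The threads of block $t+2$ compute their entries in block rows $1,\ldots,t$. These become exact.
3. Take the columns $i$ of block $t+1$ in increasing order. Thread $i$ computes its column from new values, so the column becomes exact. Concurrently, each thread $j$ of block $t+2$ performs update $(i,j)$. It reads each $u_{ki}$ just after thread $i$ writes it, except for $k$ in a chosen subset $\mathcal O_{ij}$ of block $t$, for which it reads just before the write. These updates finish before the next column $i$ is started.
4. Finish all remaining columns one at a time.

Consider update $(i,j)$ in step 3. Terms with $k$ before block $t$ vanish because $u_{kj}=0$. Terms with $k<i$ in block $t+1$ vanish because $u_{ki}=0$. The divisor is exact. Indexing $H$ by positions within blocks, we obtain

$$
u^{(p)}_{ij}-u^*_{ij}=\frac\alpha{d_td_{t+1}}\sum_{k\in\mathcal O_{ij}}\big(u^{(p-1)}_{ki}-u^*_{ki}\big)h_{kj}.
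$$

By induction, each of the $w$ available terms in the sum has magnitude at least $\eta_{p-1}/\sqrt w$. At least half of them have the same sign. Choose $\mathcal O_{ij}$ to consist of those indices. The error is then at least $(\alpha\sqrt w/2)\eta_{p-1}=\eta_p$ in magnitude.

Pivot repairs can occur only in step 4. No value written in that step is read in the next sweep, so repairs do not affect (4.2). ∎

For any fixed $\varepsilon\le1/40$, take a fixed power of two $w\ge256/\varepsilon^2$. The bandwidth and the number of threads are then constants. The Gauss–Seidel method is exact after one sweep, and the Jacobi error is at most $3^{-p}$. The asynchronous execution either breaks down or has error at least $2^p\varepsilon^2/16$ for $\Omega(n)$ sweeps. For these parameters, a termination bound linear in $n$ has the optimal order.

*Proof of Theorem 2.2.* The lower bounds on the thresholds follow from Theorems 3.2 and 3.3, since $\tau=O(\ln b)$ and $\tau^2=O(b^{1/4})$. The upper bound on $\varepsilon_{\rm syn}$ follows from (4.1), with small $b$ covered by $\varepsilon_{\rm syn}\le1$.

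In Theorems 4.2 and 4.3, choose the largest admissible powers of two. They satisfy $w\ge b/6$ and $w\ge q/6$, respectively. Hence

$$
\varepsilon_P(b)\le\min\big\{2(6/b)^{1/4},\ 8(6/q)^{1/2}\big\}=O\big((\sqrt b+q)^{-1/2}\big).\qquad∎
$$

## 5. Approximate triangular solves.

Chow and Patel also apply the factors by a few Jacobi steps, and they mention other polynomials as an alternative [7, section 5]. We now determine the limits of both approaches.

Let $D$ be the diagonal of $U^*$, and let $L=D^{-1}U^{*T}$ be the scaled matrix of the forward solve. After $p$ Jacobi steps, the error has been multiplied by $(I-L)^p$. More generally, a fixed polynomial method multiplies it by $\psi(L)$, where $\psi(0)=1$. The polynomial may depend on $L$, but not on the right-hand side. This includes the stationary GMRES polynomials of [9].

THEOREM 5.1. *Fix $\gamma>0$, and let $b$ be sufficiently large in terms of $\gamma$. Write $\mathcal A=\mathcal A(b,\gamma/\ln b)$.*

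(a) *If $\gamma<\pi^2/3$, then $\|I-L\|\le2\sin(\gamma/(2\pi))+o(1)<1$ for all $A\in\mathcal A$, where $o(1)\to0$ uniformly as $b\to\infty$.*

(b) *If $\gamma>\pi^2/3$, there is $\chi>1$, depending only on $\gamma$, such that for every $n$ some $A\in\mathcal A$ of order $n$ satisfies*

$$
\|(I-L)^p\|\ge\chi^p/\sqrt2\qquad\text{for all }p\le n/(2b).
$$

(c) *If $\gamma<\pi^2$, there is a real polynomial $\psi$, depending only on $\gamma$, with $\psi(0)=1$ and $\|\psi(L)\|\le1/2$ for all $A\in\mathcal A$.*

(d) *If $\gamma>\pi^2$, then for every $n$ some $A\in\mathcal A$ of order $n$ satisfies*

$$
\|\psi(L)\|\ge\sqrt{1-pb/n}
$$

*for every polynomial $\psi$ of degree $p<n/b$ with $\psi(0)=1$.*

The proof is given in Appendix A. It shows that the factor is close to an orthogonal matrix whose rotation angles are at most about $\gamma/\pi$, and that this bound cannot be reduced. Jacobi iteration tolerates angles below $\pi/3$. A general polynomial tolerates angles below $\pi$, where the arc closes around the origin. In case (d), halving the error for all right-hand sides requires degree at least $3n/(4b)$, although the condition number of $L$ is only $1+O(1/\log b)$.

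## 6. Conclusions and future work.

We have determined, up to constants, the spectral assumption under which the symmetric Chow–Patel iteration is guaranteed to converge quickly on band matrices. No fixed bound greater than one on the condition number suffices for all bandwidths. The required assumption depends strongly on the execution: writing each sweep to a second copy of the factor, which makes it synchronous, raises the safe bandwidth from polynomial to exponential in $1/\varepsilon$.

Three questions remain open: (1) the exact constant in $\varepsilon_{\rm syn}(b)$; (2) the threshold for fewer than $\sqrt b$ threads when columns must be handed out in order, since Theorem 4.2 uses a specially chosen assignment; and (3) the threshold when the thread speeds are random.

## Appendix A. Proof of Theorem 5.1.

In both appendices, $\varepsilon=\gamma/\ln b$. All asymptotic estimates are for $b\to\infty$ with $\gamma$ fixed, uniformly in $n$ and $A$. The pivots satisfy $1-\varepsilon\le d_j^2\le1$, so $\|D-I\|=o(1)$.

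LEMMA A.1. *For $A\in\mathcal A(b,\gamma/\ln b)$, there is an orthogonal matrix $Q$ with $\|U^*-Q\|=o(1)$ whose eigenvalues have the form $e^{i\theta}$ with $|\theta|\le\gamma/\pi+o(1)$.*

*Proof.* For symmetric $F$, put $\widetilde F=T(F)-T(F)^T$. The discrete Fourier expansion of a square wave of period $2b+2$ gives

$$
\operatorname{sgn}k=\frac2{b+1}\sum_{\substack{1\le l\le b\\ l\ \rm odd}}\cot\frac{\pi l}{2b+2}\,\sin\frac{\pi lk}{b+1},\qquad|k|\le b .
$$

Multiplying the $k$th diagonal of a matrix by $e^{ik\theta}$, for all $k$, is a unitary similarity. Using $\cot x\le1/x$, we obtain Szegő's bound for $F$ of bandwidth $b$:

$$
\|\widetilde F\|\le\Big(\frac2\pi\ln b+\frac4\pi\Big)\|F\|. \tag{A.1}
$$

Let $U_s$ be the Cholesky factor of $I+sE$, $0\le s\le1$, and let $F_s=U_s^{-T}EU_s^{-1}$. Differentiate $U_s^TU_s=I+sE$. Since $U_s'U_s^{-1}$ is upper triangular, we find

$$
U_s'=\tfrac12(F_s+\widetilde F_s)U_s .
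$$

For $s>0$, write $U_sU_s^T=I+sE_s$. The symmetric matrix $E_s$ has bandwidth at most $b$ and the same eigenvalues as $E$. Moreover,

$$
F_s=s^{-1}\big(I-(U_sU_s^T)^{-1}\big)=\sum_{m\ge1}(-s)^{m-1}E_s^m .
$$

Apply (A.1) to each power, with bandwidth $mb$. This gives $\|\widetilde F_s\|\le2\gamma/\pi+o(1)$, while $\|F_s\|=O(\varepsilon)$.

Define orthogonal matrices by $Q_s'=\frac12\widetilde F_sQ_s$ and $Q_0=I$. Then $(Q_s^TU_s)'=\frac12Q_s^TF_sU_s$ has norm $O(\varepsilon)$, so $\|U_1-Q_1\|=o(1)$. Suppose that $Q_1v=e^{i\theta}v$ with $\|v\|=1$ and $|\theta|\le\pi$. The path $Q_sv$ on the unit sphere has length at most $\gamma/\pi+o(1)$, and its endpoints are at angle $|\theta|$. Thus $Q=Q_1$ has the required properties. ∎

Let $J$ denote the matrix of order $n$ with ones on the first subdiagonal and zeros elsewhere.

LEMMA A.2. *Fix $0<\theta<\gamma/\pi$. For large $b$, there is a real polynomial $h$ of degree at most $b$, with $h(0)=1$, such that*

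(i) *for every $n$, some $A\in\mathcal A(b,\gamma/\ln b)$ of order $n$ has $L=h(J)$;*

(ii) *uniformly for $0\le y\le1$, $h(iy)=e^{i\varphi(y)}+o(1)$, where $\varphi$ is real and continuous, $\varphi(0)=0$, and $\varphi(1)>\theta$.*

*Proof.* Choose $\gamma'\in(\pi\theta,\gamma)$, and set

$$
\beta=\frac{\gamma'}{2\ln b},\qquad\rho=1-\frac{(\ln b)^2}b,\qquad g(z)=\frac{4\beta}\pi\arctan(\rho z).
$$

For $|z|<1/\rho$, the function $g$ is analytic and $|\operatorname{Re}g|<\beta$. Let $h$ be the Taylor polynomial of $e^g$ of degree $b$. By Cauchy's estimates,

$$
\max_{|z|\le1}|h-e^g|\le\frac{e^\beta\rho^b}{1-\rho}\le e^\beta\,b\,e^{-(\ln b)^2}=O(\beta^2).
$$

We have $g(iy)=i\varphi(y)$ with $\varphi(y)=(4\beta/\pi)\operatorname{artanh}(\rho y)$. Since $\varphi(1)\to\gamma'/\pi$, (ii) follows.

If $f$ is analytic on the closed unit disk, then $f(J)$ is a section of the Toeplitz operator with symbol $f$, so $\|f(J)\|\le\max_{|z|\le1}|f(z)|$. Apply this to $h$ and $1/h$. For $G=h(J)h(J)^T$, it gives

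$$
\|G-I\|\le2\beta+O(\beta^2).
$$

The diagonal entries of $G$ lie between $1$ and the mean of $|h|^2$ on the unit circle. That mean is $1+O(\beta^2)$, because $\operatorname{Re}g$ has mean zero.

Put $D=\operatorname{diag}(G)^{-1/2}$ and $A=DGD$. Then $A$ has unit diagonal and bandwidth at most $b$, and $\|A-I\|\le2\beta+O(\beta^2)\le\gamma/\ln b$. Its Cholesky factor is $h(J)^TD$, which proves (i). ∎

*Proof of Theorem 5.1.* By Lemma A.1, $\|L-Q^T\|=o(1)$. Since $|1-e^{i\theta}|=2|\sin(\theta/2)|$, part (a) follows.

For (c), fix $\theta\in(\gamma/\pi,\pi)$. The arc $\{e^{it}:|t|\le\theta\}$ has connected complement. By Runge's theorem, some polynomial $\phi$ approximates $1/x$ on this arc to within $1/4$. By symmetry, we may take $\phi$ real. Then $\psi(x)=1-x\phi(x)$ satisfies $\|\psi(Q^T)\|\le1/4$ for large $b$. Since $\psi$ is fixed, $\|\psi(L)\|\le1/4+o(1)$.

For the lower bounds, let $f$ be a polynomial of degree at most $k<n$. Take $v=(1,z,\ldots,z^{n-1})^T$ with $|z|\le1$. The first $n-k$ components of $f(J^T)v$ agree with those of $f(z)v$. The first $n-k$ components of $v$ carry at least the fraction $1-k/n$ of $\|v\|^2$. Taking $f=\psi\circ h$ with $\deg\psi=p$, we find for the matrices of Lemma A.2 that

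$$
\|\psi(L)\|\ge\sqrt{1-pb/n}\ \max_{|z|\le1}|\psi(h(z))|. \tag{A.2}
$$

For (b), choose $\pi/3<\theta<\min\{\gamma/\pi,\pi\}$ and $1<\chi<2\sin(\theta/2)$. At a point where $\varphi(y)=\theta$, we have $|1-h(iy)|\ge\chi$ for large $b$. Apply (A.2) with $\psi(x)=(1-x)^p$.

For (d), choose $\pi<\theta<\gamma/\pi$. The curve $h(iy)$ avoids zero, and its continuous argument, which starts at $0$, equals $\pi$ at some $y_0\le1$. Since $h$ is real, the curve $h(iy)$, $-y_0\le y\le y_0$, is closed and winds once around zero. By the maximum principle, $|\psi|\ge|\psi(0)|=1$ somewhere on it. The result follows from (A.2). ∎

## Appendix B. Proof of Theorem 3.5.

*Proof.* For (a), write $U^*=D+X$, and write the current iterate as $(D+\Delta)+(X+Z)$, with $\Delta$ diagonal and $Z$ strictly upper triangular. Put $\omega=\|\Delta+Z\|_F\le1/4$ and $\chi_0=2\sin(\gamma/(2\pi))<1$.

Lemma A.1 gives $\|X\|\le\chi_0+o(1)$. Since $\|U^*\|^2\le1+\varepsilon$ and $d_j^2\ge1-\varepsilon$, every row and column of $X$ has length at most $\sqrt{2\varepsilon}$. The next sweep therefore does not break down, and (3.1) gives

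$$
(D+\Delta)Z^+=-\Delta X-T(X^TZ+Z^TX+Z^TZ),\qquad
(d_j^++d_j)\Delta^+_{jj}=-2x_j^Tz_j-\|z_j\|^2 .
$$

The term $T(Z^TX)$ is small even when $X$ is not. Indeed, $U^*=(U^*)^{-T}(I+E)$, so

$$
X=\big((U^*)^{-T}-D\big)+(U^*)^{-T}E .
$$

The first summand is lower triangular and contributes nothing to $T(Z^TX)$. Thus $\|T(Z^TX)\|_F=O(\varepsilon\omega)$. We also have

$$
\|\Delta X\|_F\le\sqrt{2\varepsilon}\,\omega,\qquad \|X^TZ\|_F\le(\chi_0+o(1))\omega,\qquad \|Z^TZ\|_F\le\omega^2,
$$

and $\|\Delta^+\|_F=O(\sqrt\varepsilon\,\omega+\omega^2)$. The new error therefore satisfies

$$
\omega^+\le\big(\chi_0+o(1)+O(\omega)\big)\,\omega .
$$

Part (a) follows with $\chi=(1+\chi_0)/2$ and $r$ small enough.

For (b), choose $\nu>0$ with $\gamma'=(1-2\nu)\gamma>\pi^2/3$, and let $b'=\lceil b^{1-2\nu}\rceil$. Then $\gamma'/\ln b'\le\gamma/\ln b$. Theorem 5.1(b) supplies a constant $\chi>1$ and a matrix $A'\in\mathcal A(b',\gamma'/\ln b')$ of order $b$ for which

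$$
\|(I-L)^p\|\ge\chi^p/\sqrt2,\qquad p=\lfloor b/(2b')\rfloor\ge b^{2\nu}/3 .
$$

Take $A=\operatorname{diag}(A',1)$. Start from its exact factor, with a vector $x$ added above the diagonal in the last column. The leading block remains exact, and each synchronous sweep replaces $x$ by $(I-L)x$.

We can therefore choose $x$ of length $\sqrt2\,\chi^{-p}\le\exp(-b^\nu)$ so that its image after $p$ sweeps has length at least one. The update of the last pivot breaks down by sweep $p+1$. ∎
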